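# One Matching at a Time: Minimax Matrix Completion under Matching Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a bounded $N\times K$ reward matrix of rank $r$ from $n$ independent matchings. The laws of the matchings are unknown, and both the matched pairs and the noises may be arbitrarily dependent within a matching. Tang, Chen and Xu (2026) proved a Frobenius error bound of $\widetilde O(rK/\sqrt n)$ for a rank-constrained estimator, against a lower bound of $\Omega(K\sqrt{r/n})$. We close this gap under the same assumptions, using a single convex program. For fixed noise level and sampling floor, our estimator has error $O(K\sqrt{r\log(eK/r)/n})$. A stronger lower bound shows that this is the minimax rate, logarithm included, when $N\asymp K$, $r\ge2$ and $n\gtrsim r\log^2(eK/r)$. For noiseless rewards we obtain the minimax rate over a polynomial range of sample sizes, for every aspect ratio and with the optimal dependence on the sampling floor. The proof replaces restricted strong convexity by a deterministic curvature inequality that holds along every matching.

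## 1. Introduction

A platform that assigns workers to jobs learns the value of a pairing only by making it. With $N$ worker types and $K\ge N$ job types there are $NK$ values to learn, and one round of assignments reveals $N$ of them. If the reward matrix $\Theta^*$ has rank $r$, it has about $rK$ free parameters. In a balanced market one would therefore hope to learn it from about $r$ rounds.

**Matching Interference.** The pairs seen in one round are dependent, because no worker or job can be used twice. Tang, Chen and Xu (2026), henceforth TCX, named this phenomenon matching interference and studied it in a very general model. Their matchings are independent across rounds, and each pair is matched with probability at least $1/(pK)$. Nothing else is known about the sampling laws. The explicit form of their main theorem states that, with probability $1-4e^{-\alpha}$,

$$\|\widehat\Theta-\Theta^*\|_F^2\lesssim \frac{p^2K^2}{n}\Big[r^2\log\big((N+K)n\big)+\sigma^2 r\big(\alpha+\log(N+K)\big)^2\Big], \tag{1.1}$$

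where $\sigma$ is the noise level. This guarantee needs about $r^2$ rounds, and the estimator solves a nonconvex problem. Their lower bound for the squared error is $rK^2/n$.

Two questions remain. *Can a tractable estimator learn from about $r$ matchings, whatever the dependence within them?* And *does this dependence carry any statistical cost?*

| Literature | Sampling assumption | Estimator | Upper bound | Lower bound |
|---|---|---|---|---|
| TCX | Unknown laws, dependent noise | Rank-constrained | $K^2(r^2\log (Kn)+r\log^2K)/n$ | $rK^2/n$ |
| Duan et al. (2025) | Uniform matchings, i.i.d. noise | Nonconvex | $r^2K^2\log^2K/n$ | |
| **This paper** | Unknown laws, dependent noise | Convex | $rK^2\log(eK/r)/n$ | $rK^2\log(eK/r)/n$ |

*Table 1. Squared Frobenius error for $N\asymp K$ and constant $p,\sigma$. The second row is derived from an entry-wise bound, which assumes incoherence and a strong signal and treats $r$ as fixed. Our lower bound is for $r\ge2$ and $n\gtrsim r\log^2(eK/r)$.*

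**Contributions.** We answer both questions.

First, we add a strictly convex spectral term to the nuclear norm penalty, drop the rank constraint, and fit on a random subsample. The resulting squared error is linear in $r$ (Theorem 1). The first term of (1.1) also improves from $p^2$ to $p$, and its logarithm disappears once $n/(pr)$ is at least a fixed power of $K/r$. In the noise term, $\log^2(N+K)$ becomes $\log(eN/r)$.

Second, we show that dependence costs a logarithm (Theorem 2). The hard instance is a rotation schedule in which all pairs of a round share one shock. This determines the minimax rate in balanced markets (Corollary 3). With independent Gaussian noise and mild further conditions, the logarithm in the noise term can be removed (Corollary 2).

### 1.1 Related Literature

*Matrix Completion.* For independently sampled entries, nuclear norm methods were analyzed by Koltchinskii, Lounici and Tsybakov (2011), Negahban and Wainwright (2012) and Klopp (2014). Klopp (2015) and Liu and Weng (2024) removed the logarithm in that setting. If the matching probabilities are known, the first of these estimators can be combined with inverse probability weights and the matrix Bernstein inequality to give a bound linear in $r$. The difficulty in the TCX model is thus that the probabilities are unknown. Duan et al. (2025) develop entry-wise bounds and inference for specific matching mechanisms. Their bounds are proportional to $\sigma$, which is impossible for the larger class of matrices considered here, by Theorem 2(c).

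*Stochastic Approximation.* Multistage mirror descent (Agarwal, Negahban and Wainwright 2012; Juditsky, Kulunchakov and Tsyntseus 2020; Fort, Juditsky and Liang 2026) also avoids restricted strong convexity of the empirical loss, and it is the closest general method. The theorem of Juditsky et al. concerns identically distributed samples and assumes exact projection onto the low-rank members of the feasible set. Granting that projection, it appears to give a bound linear in $r$ for nearly uniform matching probabilities, with additional logarithms. It does not give the rates proved here.

*Stability and Online Learning.* Our proof draws on several known ideas. Regularization can give generalization without uniform convergence (Bousquet and Elisseeff 2002; Shalev-Shwartz et al. 2010). Telescoping optimal values and stopping at a random time come from online learning (Kalai and Vempala 2005; Cesa-Bianchi, Conconi and Gentile 2004). Koltchinskii (2011) used a strictly convex spectral penalty for low-rank estimation. Hazan, Kale and Shalev-Shwartz (2012) controlled the effect of one observed entry through the diagonal of a positive semidefinite matrix. The expansion in two eigenbases that we use underlies Klein's inequality and the mean value trace inequality of Mackey et al. (2014). What we add is a multiscale penalty, its curvature along whole matchings, and an argument that turns this curvature into a fast rate.

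**Outline.** Section 2 gives the model. Section 3 presents the estimator and the upper and lower bounds. Section 4 concludes. Proofs are in Appendices A–C, and Appendix D states the results we quote.

## 2. Problem Formulation

**Notation.** We write $s_1(\Theta)\ge\dots\ge s_N(\Theta)$ for singular values and $\circ$ for the entry-wise product. The norms $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\infty$ are the Frobenius, nuclear, operator and largest-entry norms. Scalar functions act on symmetric matrices through their eigenvalues. The dilation

$$\widetilde\Theta=\begin{pmatrix}0&\Theta\\ \Theta^\top&0\end{pmatrix}$$

has eigenvalues $\pm s_k(\Theta)$ and $K-N$ further zeros. The letters $c,C$ denote positive universal constants.

### 2.1 Rewards and Observations in a Two-Sided Market

Let $1\le r\le N\le K$ and $\mathcal B=\{\Theta\in\mathbb R^{N\times K}:\|\Theta\|_\infty\le1\}$. The reward matrix $\Theta^*\in\mathcal B$ has rank at most $r$.

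A matching is a matrix $X\in\{0,1\}^{N\times K}$ with exactly one 1 in each row and at most one in each column. We identify it with its set of pairs. In round $t\in[n]$ we observe a matching $X_t$ and the rewards

$$Y_t=X_t\circ\Theta^*+E_t,$$

where $E_t$ is supported on $X_t$. We make the assumptions of TCX.

1. The pairs $(X_t,E_t)$ are independent across $t$. Their laws are unknown and may vary with $t$.
2. For some $p\ge1$, we have $\mathbb P\{(i,j)\in X_t\}\ge 1/(pK)$ for all $t,i,j$.
3. Each noise entry is $\sigma$-subgaussian given the matching: $\mathbb E[e^{\theta (E_t)_{ij}}\mid X_t]\le e^{\theta^2\sigma^2/2}$ for all $\theta\in\mathbb R$.

### 2.2 Dependence within a Matching

These assumptions allow much stronger dependence than a uniformly random matching has.

**Rotation Sampling.** With probability $1/p$, draw a shift $z_t$ uniformly from $\mathbb Z_K$. Otherwise set $z_t=0$. Assign worker $i$ to job $i+z_t \pmod K$. Assumption 2 holds, although one random number determines all $N$ pairs.

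**Common Shocks.** Let $E_t=\varepsilon_tX_t$, with $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ independent of $X_t$. Assumption 3 holds, although averaging within a round does not reduce the noise.

An upper bound for this model therefore cannot rely on concentration within a round.

## 3. Matrix Completion from Offline Matchings

### 3.1 Estimation via a Strictly Convex Spectral Penalty

Fix $b>0$, $L\ge2$ and an integer $J\ge1$. Put $\tau=K/b$ and define the levels $\beta_l=\tau L^{-l}$ for $0\le l<J$. Let

$$\phi(x)=b\sum_{l=0}^{J-1}\Big[|x|-\beta_l\log\Big(1+\frac{|x|}{\beta_l}\Big)\Big],\qquad \Phi(\Theta)=\sum_{k=1}^N\phi(s_k(\Theta))=\tfrac12\operatorname{tr}\phi(\widetilde\Theta).$$

The derivative $g(x)=\phi'(x)=b\sum_l x/(\beta_l+|x|)$ is odd, strictly increasing and bounded by $bJ$. Hence $\Phi$ is differentiable and strictly convex. Each level supplies curvature at one scale of singular values and adds at most $b$ to the slope.

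Put the $n$ rounds in a uniformly random order and relabel them accordingly. For $0\le m\le n$ define

$$\Theta_m=\operatorname*{argmin}_{\Theta\in\mathcal B}\Big\{\frac12\sum_{t=1}^m\|Y_t-X_t\circ\Theta\|_F^2+\lambda\|\Theta\|_*+\Phi(\Theta)\Big\}. \tag{3.1}$$

Independently draw $M\in[n]$ with $\mathbb P\{M=m\}\propto m^2$. Our estimator is

$$\widehat\Theta=\Theta_{M-1}.$$

It requires one convex minimization over a box, on about three quarters of the data, and can be computed to any accuracy in polynomial time. We tune it by

$$\ell=\log\Big(e+\frac{pK}{n}\Big),\qquad L=2+\Big(\frac{n}{pr\ell}\Big)^{1/4},\qquad J=4\Big\lceil\frac{\ell}{\log L}\Big\rceil,$$

$$b=30\sqrt{\frac n{pJ}},\qquad \lambda=bJ+4\sigma\sqrt{n\log(eN/r)}. \tag{3.2}$$

### 3.2 Error Bound in Frobenius Norm

**Theorem 1.** *Under Assumptions 1–3 and the tuning (3.2), for every $n\ge1$,*

$$\mathbb E\|\widehat\Theta-\Theta^*\|_F^2\le C\,\frac{rK^2}{n}\Big[p\Lambda+p^2\sigma^2\log\frac{eN}{r}\Big],\qquad \Lambda=1+\frac{\ell}{\log\big(e+n/(pr\ell)\big)}.$$

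The proof is in Appendix A. If $n\ge pr$, then $\Lambda\le2\ell\le4\log(eK/r)$. If $n\ge pr(K/r)^{1/\gamma}$ for some $\gamma\ge1$, then $\Lambda$ is bounded by a constant depending only on $\gamma$ (Appendix C).

**Remark 1.** The choice $L=2$, $J=\lceil\log_2K\rceil+1$, $b=\sqrt{n/J}$ and $\lambda=bJ+4\sigma\sqrt{n\log(eN)}$ uses neither $r$ nor $p$. Its risk is at most $Cp^2(1+\sigma^2)rK^2\log(eK)/n$. This follows from Lemmas 1 and 3 when $b^2\ge16r$, and is trivial otherwise.

The next two corollaries give a high-probability bound comparable to (1.1) and a sharper bound for independent noise.

**Corollary 1.** *For every $\alpha\ge1$, an estimator that solves (3.1) at most $\lceil8\alpha\rceil$ times satisfies, with probability at least $1-e^{-\alpha}$,*

$$\|\widehat\Theta-\Theta^*\|_F^2\le C\alpha\,\frac{rK^2}{n}\Big[p\log\frac{eK}r+p^2\sigma^2\log\frac{eN}r\Big].$$

**Corollary 2.** *Suppose that, given the matchings, the observed noises are i.i.d. $\mathcal N(0,\sigma^2)$. Suppose also that all matching probabilities are at most $1/\log(eK)$ and that $n\ge\log^2(eK)$. Take $\lambda=bJ+C_1\sigma\sqrt n$ for a sufficiently large universal $C_1$. Then*

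$$\mathbb E\|\widehat\Theta-\Theta^*\|_F^2\le C\,\frac{rK^2}{n}\big[p\Lambda+p^2\sigma^2\big].$$

The factor $r^2$ in (1.1) arises because TCX control the empirical loss uniformly over low-rank errors $\Delta$. They do so through $\Delta\circ\Delta$, whose rank can be of order $r^2$. We instead compare two consecutive solutions of (3.1). Let

$$D_\Phi(\Theta,\Theta')=\Phi(\Theta)-\Phi(\Theta')-\langle\nabla\Phi(\Theta'),\Theta-\Theta'\rangle.$$

**Proposition 1.** *Suppose that*

$$L\ge2,\qquad L^4r\le b^2,\qquad L^{J-1}b^2\ge K. \tag{3.3}$$

*For $\Theta'\in\mathcal B$ put $H=b^{-1}\sum_k\min\{s_k(\Theta'),\tau\}$. There is a set $\mathcal E(\Theta')$ of at most $2KH+L^2H^2$ pairs such that, for every matching $X$ and every $\Theta\in\mathcal B$,*

$$\sum_{(i,j)\in X\setminus\mathcal E(\Theta')}(\Theta_{ij}-\Theta'_{ij})^2\le120\,D_\Phi(\Theta,\Theta').$$

The proof is in Appendix A.6. Outside a small exceptional set, the estimator cannot refit a new matching without raising the optimal value of (3.1). The total rise is limited, so the estimator must already predict new matchings well. The exceptional set depends only on $\Theta'$, so it is fixed before the new matching is drawn. This is why the joint law of the pairs within a matching plays no role.

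### 3.3 Minimax Lower Bound

Let $\mathcal R=\inf_{\widehat\Theta}\sup\mathbb E\|\widehat\Theta-\Theta^*\|_F^2$. The supremum is over all reward matrices, sampling laws and noise laws allowed by Section 2.1.

**Theorem 2.** *Let $r\ge2$. The following bounds hold, even if the sampling law is known.*

*(a)* $\displaystyle \mathcal R\ge c\min\Big\{\frac{p\sigma^2rNK\log(eK/r)}{n},\ \frac{NK}{\log(eK/r)}\Big\}$.

*(b)* $\mathcal R\ge c\min\{p\sigma^2rK^2/n,\ NK\}$.

*(c) If $n\le pK/2$, then* $\mathcal R\ge c\min\{prK^2/n,\ NK\}$.

The proof is in Appendix B. Part (b) is the TCX bound with the dependence on $p$ made explicit. Part (a) is larger by a logarithm in balanced markets. Part (c) applies even without noise.

**Corollary 3.** *Let $r\ge2$ and $\gamma\ge1$, and consider the conditions*

- *(B) $K\le\gamma N$, $p\le\gamma$ and $n\ge\sigma^2r\log^2(eK/r)$;*
- *(P) $pr(K/r)^{1/\gamma}\le n\le pK/2$.*

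*Up to constants depending only on $\gamma$,*

$$\mathcal R\asymp\begin{cases}\sigma^2rK^2\log(eK/r)/n&\text{under (B), if }\sigma\ge1/\gamma,\\[2pt] rK^2\big[1+\sigma^2\log(eK/r)\big]/n&\text{under (B) and (P)},\\[2pt] \min\{prK^2/n,\ NK\}&\text{under (P), if }\sigma=0.\end{cases}$$

*The estimator of Section 3.1 attains each of these rates.*

## 4. Conclusion

Under matching interference the squared error is linear in the rank, and a convex program attains it. In balanced markets with constant $p$ and $\sigma$, arbitrary dependence within a round costs exactly a factor $\log(eK/r)$ once $n\gtrsim r\log^2(eK/r)$.

Three questions are left open. The noise term is quadratic in $p$ in our upper bound and linear in our lower bound. In very unbalanced markets with dependent noise, the two bounds differ by up to a logarithm. Finally, our proof uses the curvature of $\Phi$, so it does not decide whether the original TCX estimator attains the same rate.

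## Appendix A. Proof of Theorem 1

### A.1 Major Steps of the Proof

Rounds are indexed in the random order throughout. Let $\Delta_m=\Theta_m-\Theta^*$, $\mathfrak C_m=\sum_{t\le m}E_t$ and $R=\lambda\|\cdot\|_*+\Phi$. Subtracting from the objective of (3.1) its value at $\Theta^*$ gives

$$F_m(\Theta)=\frac12\sum_{t\le m}\|X_t\circ(\Theta-\Theta^*)\|_F^2-\langle\mathfrak C_m,\Theta-\Theta^*\rangle+R(\Theta)-R(\Theta^*).$$

Set $V_m=-F_m(\Theta_m)$, which is nonnegative because $F_m(\Theta^*)=0$. Define also

$$T_m=\sum_{k>r}s_k(\Theta_m),\qquad \rho_m^2=\sum_k\big(s_k(\mathfrak C_m)-\lambda/2\big)_+^2,$$

$$W_m=1+\frac{\rho_m}{\lambda\sqrt r},\qquad A_m=\sqrt r\,W_m\|\Delta_m\|_F.$$

The first step bounds the part of the noise spectrum that exceeds $\lambda/2$.

**Lemma 1.** *If $\lambda\ge4\sigma\sqrt{n\log(eN/r)}$, then $\mathbb E\rho_m^4\le\lambda^4r^2$ for all $m\le n$.*

The second step is a form of the usual basic inequality for nuclear norm penalties.

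**Lemma 2.** *If $\lambda\ge bJ$, then $V_m\le3\lambda A_m$, $T_m\le6A_m$ and $\langle\mathfrak C_m,\Delta_m\rangle\le4\lambda A_m$.*

The third step combines Lemma 2 with Proposition 1.

**Lemma 3.** *Suppose that (3.3) holds, that $\lambda\ge bJ$, and that $\mathbb E\rho_m^4\le\lambda^4r^2$ for all $m\le n$. Then*

$$\mathbb E\|\widehat\Theta-\Theta^*\|_F^2\le CrK^2\Big(\frac1{b^2}+\frac{p^2\lambda^2}{n^2}\Big).$$

### A.2 Proof of Theorem 1

Put $y=n/(pr\ell)$. If $y<1$, then $\Lambda\ge\ell/2$ and $prK^2\Lambda/n\ge K^2/2$. The claim follows because the squared error never exceeds $4NK$.

Let $y\ge1$. Then $3\le L\le3y^{1/4}$ and $J\le4\lceil\ell\rceil\le8\ell$. Consequently

$$b^2\ge\frac{900\,n}{8p\ell}\ge81ry\ge L^4r.$$

With $j=J/4$ we have $L^j\ge e^\ell\ge pK/n$ and $L^{3j-1}\ge2^{3j-1}\ge4j$. Thus $L^{J-1}\ge JpK/n\ge K/b^2$, and (3.3) holds.

Lemmas 1 and 3 now bound the risk by

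$$CrK^2\Big(\frac{pJ}{n}+\frac{p^2\sigma^2\log(eN/r)}{n}\Big).$$

Finally, $L^4\ge e+y$ gives $J\le16\Lambda$. ∎

### A.3 Proof of Lemma 1

We may assume $\sigma>0$. Condition on the order and on all matchings. The matrices $E_t$ remain independent.

The vectors $(e_i\pm e_{N+j})/\sqrt2$, for $(i,j)\in X_t$, are orthonormal eigenvectors of $\widetilde E_t$ with eigenvalues $\pm(E_t)_{ij}$. They do not depend on the noise, and $\widetilde E_t$ vanishes on their orthogonal complement. Hence

$$\log\mathbb Ee^{\theta\widetilde E_t}\preceq\tfrac12\theta^2\sigma^2P_t,$$

where $P_t$ is the diagonal projection onto the $2N$ matched indices.

The diagonal entries $d_a$ of $\sum_{t\le m}P_t$ lie in $[0,n]$ and sum to at most $2nN$. By (T2) and convexity of the exponential,

$$K-N+2\,\mathbb E\sum_k\cosh(\theta s_k(\mathfrak C_m))\le\sum_ae^{\theta^2\sigma^2d_a/2}\le N+K+2N\big(e^{\theta^2\sigma^2n/2}-1\big).$$

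Therefore $\mathbb E\sum_ke^{\theta s_k(\mathfrak C_m)}\le2Ne^{\theta^2\sigma^2n/2}$.

Put $\nu=\lambda/2$, $u=\nu^2/(\sigma^2n)$ and $\theta=u/\nu$. Cauchy–Schwarz and the inequality $x_+^4\le24\theta^{-4}e^{\theta x}$ give, still conditionally,

$$\mathbb E\rho_m^4\le N\,\mathbb E\sum_k(s_k(\mathfrak C_m)-\nu)_+^4\le48N^2\nu^4u^{-4}e^{-u/2}. \tag{A.1}$$

Since $u\ge4\log(eN/r)\ge4$, the right side is at most $\nu^4r^2$. ∎

### A.4 Proof of Lemma 2

The function $s\mapsto\lambda s+\phi(s)$ vanishes at $0$ and has derivative in $[\lambda,2\lambda]$ for $s\ge0$. Treating the first $r$ singular values by Mirsky's inequality (T1), we get

$$R(\Theta_m)-R(\Theta^*)\ge\lambda T_m-2\lambda\sqrt r\|\Delta_m\|_F\ge\lambda T_m-2\lambda A_m.$$

Weyl's inequality gives $s_{k+r}(\Delta_m)\le s_k(\Theta_m)$, so $\|\Delta_m\|_*\le\sqrt{2r}\|\Delta_m\|_F+T_m$.

Truncating its singular values at $\lambda/2$ splits $\mathfrak C_m$ into a matrix of operator norm at most $\lambda/2$ and a matrix of Frobenius norm $\rho_m$. Thus

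$$\langle\mathfrak C_m,\Delta_m\rangle\le\tfrac\lambda2\|\Delta_m\|_*+\rho_m\|\Delta_m\|_F\le\tfrac\lambda2T_m+\lambda A_m.$$

Dropping the quadratic term of $F_m$ yields $0\le V_m\le3\lambda A_m-\lambda T_m/2$. This proves the first two claims, and the third follows from the last display. ∎

### A.5 Proof of Lemma 3

Write $\delta_m^2=\mathbb E\|\Delta_m\|_F^2$, $v_m=\mathbb EV_m$ and $\mathcal E_m=\mathcal E(\Theta_m)$. By hypothesis $\mathbb EW_m^4\le16$. Hence $\mathbb EA_m\le2\sqrt r\,\delta_m$, and Lemma 2 gives

$$0\le v_m\le6\lambda\sqrt r\,\delta_m. \tag{A.2}$$

*Adding one matching.* The function $F_{m-1}-\Phi$ is convex, and $\Theta_{m-1}$ minimizes $F_{m-1}$ over $\mathcal B$. First-order optimality gives

$$F_{m-1}(\Theta_m)-F_{m-1}(\Theta_{m-1})\ge D_\Phi(\Theta_m,\Theta_{m-1}).$$

Adding the contribution of round $m$, we obtain

$$D_\Phi(\Theta_m,\Theta_{m-1})+\tfrac12\|X_m\circ\Delta_m\|_F^2\le V_{m-1}-V_m+\langle E_m,\Delta_m\rangle.$$

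Since $\Delta_{m-1}=\Delta_m-(\Theta_m-\Theta_{m-1})$, Proposition 1 implies

$$\sum_{(i,j)\in X_m\setminus\mathcal E_{m-1}}(\Delta_{m-1})_{ij}^2\le240\big[V_{m-1}-V_m+\langle E_m,\Delta_m\rangle\big]. \tag{A.3}$$

*Taking expectations.* Given the order, $X_m$ is independent of $\Theta_{m-1}$ and satisfies Assumption 2. The entries of $\Delta_{m-1}$ are at most 2 in absolute value. So the left side of (A.3) has expectation at least

$$\frac{\delta_{m-1}^2-4\,\mathbb E|\mathcal E_{m-1}|}{pK}.$$

The randomly ordered rounds are exchangeable, and $\Theta_m$ is a symmetric function of the first $m$ of them. Together with Lemma 2, this gives

$$\mathbb E\langle E_m,\Delta_m\rangle=\frac1m\,\mathbb E\langle\mathfrak C_m,\Delta_m\rangle\le\frac{8\lambda\sqrt r\,\delta_m}{m}.$$

Therefore

$$\delta_{m-1}^2\le4\,\mathbb E|\mathcal E_{m-1}|+240pK\Big[v_{m-1}-v_m+\frac{8\lambda\sqrt r\,\delta_m}{m}\Big]. \tag{A.4}$$

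*The exceptional set.* For $\Theta'=\Theta_m$, Lemma 2 gives $H\le(r\tau+6A_m)/b$. Thus $2KH\le2r\tau^2+12\tau A_m$.

By (3.3), $L^2r/b^2\le1/4$ and $L^2/b\le r^{-1/2}$. Also $A_m^2\le2KrW_m^2\|\Delta_m\|_F$, because $\|\Delta_m\|_F\le2K$. Hence

$$L^2H^2\le\frac{2L^2}{b^2}\big(r^2\tau^2+36A_m^2\big)\le\frac{r\tau^2}2+144\,\tau\sqrt r\,W_m^2\|\Delta_m\|_F.$$

Since $W_m\ge1$ and $\mathbb E[W_m^2\|\Delta_m\|_F]\le4\delta_m$, it follows that

$$4\,\mathbb E|\mathcal E_m|\le C\big(r\tau^2+\tau\sqrt r\,\delta_m\big)\le\tfrac12\delta_m^2+Cr\tau^2. \tag{A.5}$$

*Summation.* Let $S=\sum_{m=1}^nm^2\delta_{m-1}^2$, so that $\sum_{m=1}^nm\delta_{m-1}\le\sqrt{nS}$. Summation by parts and (A.2) give

$$\sum_{m=1}^nm^2(v_{m-1}-v_m)\le\sum_{m=1}^n(2m-1)v_{m-1}\le12\lambda\sqrt r\sqrt{nS}.$$

Since $\delta_n\le2K$, we also have $\sum_{m=1}^nm\delta_m\le\sqrt{nS}+2nK$. Insert (A.5) into (A.4), multiply by $m^2$ and sum. The result is

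$$S\le C\Big[n^3r\tau^2+pK\lambda\sqrt r\big(\sqrt{nS}+nK\big)\Big].$$

As $p\lambda\sqrt r\ge1$, this implies $S\le C(n^3r\tau^2+np^2K^2\lambda^2r)$. The risk of $\widehat\Theta$ equals $S/\sum_{m\le n}m^2$, which is at most $3S/n^3$. ∎

### A.6 Proof of Proposition 1

Define

$$h(x)=\frac{\min\{|x|,\tau\}}b,\qquad \kappa(x)=\sqrt{1+h(x)},\qquad \Gamma(x,y)=(x-y)(g(x)-g(y))\ge0.$$

**Lemma 4.** *Under (3.3), for all real $x,y$,*

$$(x-y)^2\le2\,\Gamma(x,y)\Big[\kappa(x)^2+Lh(y)+\frac{x^2+y^2}{K}\Big], \tag{A.6}$$

$$(\kappa(x)-\kappa(y))^2\le\tfrac14\Gamma(x,y). \tag{A.7}$$

*Proof.* For every $\beta>0$,

$$(x-y)\Big(\frac x{\beta+|x|}-\frac y{\beta+|y|}\Big)\ge\frac{\beta(x-y)^2}{(\beta+|x|)(\beta+|y|)}.$$

Equality holds if $xy\ge0$. If $xy<0$, the numerator gains the term $2|xy||x-y|$.

Let $w=\min\{|x|,|y|\}$ and $w'=\max\{|x|,|y|\}$. Keeping a single term of $g$ shows that, for every level $\beta$,

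$$(x-y)^2\le\Gamma(x,y)\,\omega_\beta,\qquad\omega_\beta=\frac{(\beta+w)(\beta+w')}{b\beta}.$$

If $w>\tau$, take $\beta=\tau$. Then $\omega_\beta\le4ww'/K\le2(x^2+y^2)/K$, which gives (A.6).

If $w\le\tau$, take the smallest level $\beta\ge w$. Either $\beta<Lw$, or $\beta=\beta_{J-1}$, and $\beta_{J-1}\le b$ by (3.3). Hence

$$\omega_\beta\le\frac{2(\beta+w')}b\le2\Big[1+Lh(w)+\frac{w'}b\Big]. \tag{A.8}$$

Now $w'/b\le h(w')+w'^2/K$, because $b\tau=K$. Also $Lh(w)+h(w')\le h(x)+Lh(y)$, because $L\ge1$. This proves (A.6).

For (A.7), replace $x$ and $y$ by $\min\{|x|,\tau\}$ and $\min\{|y|,\tau\}$. The left side is unchanged. Since $g$ is odd and increasing, neither $|x-y|$ nor $|g(x)-g(y)|$ increases. We may thus assume $x,y\in[0,\tau]$. Then (A.8) gives

$$b^2\big(\kappa(x)^2-\kappa(y)^2\big)^2=(x-y)^2\le2L\,\Gamma(x,y)\,(\kappa(x)+\kappa(y))^2.$$

Finally, $2L/b^2\le2/L^3\le1/4$. ∎

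*The exceptional set.* Let $h_1,\dots,h_{N+K}$ be the diagonal entries of the positive semidefinite matrix $h(\widetilde\Theta')$. Since $h$ is even and $h(0)=0$, this matrix is block diagonal and each of its two blocks has trace $H$. Define

$$\mathcal E(\Theta')=\big\{(i,j):\ \max\{h_i,h_{N+j}\}>1\ \text{ or }\ \min\{h_i,h_{N+j}\}>1/L\big\}.$$

In each block, at most $H$ diagonal entries exceed $1$ and at most $LH$ exceed $1/L$. Hence $|\mathcal E(\Theta')|\le2KH+L^2H^2$.

*Reduction to the midpoint.* Put $\Theta''=(\Theta+\Theta')/2\in\mathcal B$ and $D=\Theta''-\Theta'$, so that $\|D\|_\infty\le1$. Take full eigendecompositions

$$\widetilde\Theta''=\sum_kx_ku_ku_k^\top,\qquad\widetilde\Theta'=\sum_ly_lv_lv_l^\top,\qquad c_{kl}=u_k^\top v_l.$$

For any scalar function $f$,

$$u_k^\top\big(f(\widetilde\Theta'')-f(\widetilde\Theta')\big)v_l=(f(x_k)-f(y_l))\,c_{kl}. \tag{A.9}$$

By (A.9) and the derivative formula in (T1),

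$$q:=\sum_{k,l}c_{kl}^2\,\Gamma(x_k,y_l)=2\langle\nabla\Phi(\Theta'')-\nabla\Phi(\Theta'),D\rangle.$$

Convexity gives $\Phi(\Theta)-\Phi(\Theta')\ge\langle\nabla\Phi(\Theta'')+\nabla\Phi(\Theta'),D\rangle$. Therefore

$$q\le2D_\Phi(\Theta,\Theta').$$

Moreover, (A.7) and (A.9) give $\|\kappa(\widetilde\Theta'')-\kappa(\widetilde\Theta')\|_F^2\le q/4$.

*Using the matching.* For each $(i,j)\in X\setminus\mathcal E(\Theta')$, order the two indices $i$ and $N+j$ as $(a,a')$ so that $h_a\le1$ and $h_{a'}\le1/L$. Set $B_{aa'}=D_{ij}$. All other entries of $B\in\mathbb R^{(N+K)\times(N+K)}$ are zero.

Because $X$ is a matching, $B$ has at most one nonzero entry in each row and each column. Thus $BB^\top$ and $B^\top B$ are diagonal, and $\|B\|_{\rm op}\le1$.

Let $z=\|B\|_F^2$. The sum to be bounded is $4z$, and

$$z=\langle B,\widetilde D\rangle=\sum_{k,l}(u_k^\top Bv_l)(x_k-y_l)\,c_{kl}.$$

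By (A.6) and Cauchy–Schwarz,

$$\begin{aligned}z^2&\le2q\sum_{k,l}(u_k^\top Bv_l)^2\Big[\kappa(x_k)^2+Lh(y_l)+\frac{x_k^2+y_l^2}K\Big]\\&=2q\Big[\|\kappa(\widetilde\Theta'')B\|_F^2+L\operatorname{tr}\big(B^\top B\,h(\widetilde\Theta')\big)+\frac{\operatorname{tr}\big(BB^\top(\widetilde\Theta'')^2\big)+\operatorname{tr}\big(B^\top B(\widetilde\Theta')^2\big)}K\Big].\end{aligned}$$

The second term in the bracket is at most $z$, since $h_{a'}\le1/L$. The third is at most $2z$, since the squared dilation of a matrix in $\mathcal B$ has diagonal entries at most $K$. For the first, $h_a\le1$ gives $\|\kappa(\widetilde\Theta')B\|_F^2\le2z$, and so

$$\|\kappa(\widetilde\Theta'')B\|_F^2\le2\|\kappa(\widetilde\Theta')B\|_F^2+2\|\kappa(\widetilde\Theta'')-\kappa(\widetilde\Theta')\|_F^2\le4z+q/2.$$

Altogether $z^2\le14qz+q^2$, which forces $z\le15q$. Hence $4z\le120D_\Phi(\Theta,\Theta')$. ∎

## Appendix B. Proof of Theorem 2

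We use rotation sampling throughout.

### B.1 Parts (b) and (c)

Choose disjoint sets of rows $I_1,\dots,I_r$, each of size $m$, where $1\le m\le N/r$. Call $I_l\times\{j\}$ a cell if $j\notin I_l$. Since $r\ge2$, there are $r(K-m)\ge rK/2$ cells.

Give each cell a constant value $\pm a$ with $a\le1$, and set all other entries to zero. These matrices lie in $\mathcal B$ and have rank at most $r$.

Cells avoid the diagonal, so the expected number of observations from a given cell is $\mu=nm/(pK)$. Suppose that changing the sign of one cell changes the law of the data by at most $1/2$ in total variation. Then Assouad's lemma (T5) gives

$$\mathcal R\ge rKma^2/4.$$

For (b), let $\sigma>0$ and use independent Gaussian noise. Take $m=\lfloor N/r\rfloor$ and $a^2=\min\{1,\sigma^2/(4\mu)\}$. One sign change has Kullback–Leibler divergence $2\mu a^2/\sigma^2\le1/2$. Pinsker's inequality gives the required total variation bound, and (b) follows.

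For (c), use zero noise, $a=1$ and $m=\lfloor\min\{N/r,\,pK/(2n)\}\rfloor\ge1$. The total variation is at most the probability of observing the cell, which is at most $\mu\le1/2$. This proves (c).

### B.2 Part (a)

We embed sparse Fourier regression in the matching problem and use a standard packing of supports (cf. Raskutti, Wainwright and Yu 2011).

Let $\sigma>0$ and $\eta=\log(eK/r)$. We may assume that $K/r$ exceeds a large universal constant, since otherwise (b) implies (a).

Put $k=\lfloor r/2\rfloor$. Among the integers in $[1,K/2)$ choose $k$ disjoint groups of equal size $Q\ge K/(2r)$. A word $\omega=(\omega_1,\dots,\omega_k)$ selects one frequency from each group. A Hamming ball of radius $k/2$ contains at most $2^kQ^{k/2}$ words. Greedy selection therefore gives a set $\mathcal W$ of words at pairwise distance greater than $k/2$, with

$$\log|\mathcal W|\ge\tfrac k2\log(Q/4)\ge\tfrac14k\eta\ge\log16.$$

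For each $\omega\in\mathcal W$, Spencer's theorem (T4) provides signs $\xi_l$ such that

$$f_\omega(z)=a\sum_{l=1}^k\xi_l\sin(2\pi\omega_lz/K)\quad\text{satisfies}\quad\max_{z\in\mathbb Z_K}|f_\omega(z)|\le Ca\sqrt{r\eta}.$$

Take $a^2=c_0\min\{p\sigma^2\eta/n,\ 1/(r\eta)\}$, where $c_0\le1/4$ is a sufficiently small constant. The matrix $(\Theta_\omega)_{ij}=f_\omega(j-i)$ then lies in $\mathcal B$ and has rank at most $2k\le r$.

The sines are orthogonal on $\mathbb Z_K$, each with squared norm $K/2$. For two distinct words of $\mathcal W$, at least $k$ frequencies occur in exactly one of them. Hence

$$\|\Theta_\omega-\Theta_{\omega'}\|_F^2\ge a^2kNK/2.$$

Now use common shocks. All rewards in round $t$ equal the same number $f_\omega(z_t)+\varepsilon_t$, and $f_\omega(0)=0$. Let $P_\omega$ and $P_0$ be the laws of the data under $\Theta_\omega$ and under the zero matrix. Then

$$\mathrm{KL}(P_\omega\|P_0)=\frac{n}{pK}\sum_{z\in\mathbb Z_K}\frac{f_\omega(z)^2}{2\sigma^2}=\frac{na^2k}{4p\sigma^2}\le\frac{k\eta}{16}\le\frac14\log|\mathcal W|.$$

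By Fano's inequality (T5), decoding any estimator to the nearest $\Theta_\omega$ fails with average probability at least $1/2$. Thus $\mathcal R\ge a^2kNK/16$, which is (a). ∎

## Appendix C. Proofs of the Corollaries

### C.1 Proof of Corollary 1

We use the median device of Nemirovski and Yudin, in the form given by Hsu and Sabato (2016). Let $k=\lceil8\alpha\rceil$. If $n<2kpr$, the zero matrix satisfies the bound.

Otherwise, compute the estimator on each of $k$ disjoint groups of $n'=\lfloor n/k\rfloor$ rounds. Here $n'\ge n/(2k)\ge pr$, so the corresponding $\Lambda$ is at most $4\log(eK/r)$.

Let $\delta^2$ be four times the bound of Theorem 1 for $n'$ rounds. The candidates are independent, and each is within $\delta$ of $\Theta^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are within $\delta$ with probability at least $1-e^{-k/8}$.

Among the balls centered at a candidate and containing more than half the candidates, take a smallest one and return its center. On the event above, its radius is at most $2\delta$ and it contains a candidate within $\delta$ of $\Theta^*$. The error is therefore at most $3\delta$. ∎

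### C.2 Proof of Corollary 2

By Lemma 3 and Appendix A.2, it suffices to show $\mathbb E\rho_m^4\le\lambda^4$. Condition on the order, and let $n_{ij}$ count the observations of $(i,j)$ in the first $m$ rounds.

We have $\mathbb Ee^{n_{ij}}\le\exp(2n/\log(eK))$. Since $n\ge\log^2(eK)$, Markov's inequality and a union bound show that

$$G=\Big\{\max_{ij}n_{ij}\le6n/\log(eK)\Big\}$$

has probability at least $1-K^{-2}$.

Given the matchings, $\mathfrak C_m$ has independent $\mathcal N(0,\sigma^2n_{ij})$ entries. The row and column sums of $(n_{ij})$ are at most $n$. On $G$, (T3) therefore gives a universal $C_2$ such that, conditionally and for all $x\ge0$,

$$\mathbb P\big\{\|\mathfrak C_m\|_{\rm op}>(C_2+5+x)\sigma\sqrt n\big\}\le e^{-(5+x)^2\log(eK)/12}\le K^{-2}e^{-x^2/12}.$$

Take $C_1\ge2(C_2+5)$ and $\nu=\lambda/2$. We have $\rho_m^4\le N^2(\|\mathfrak C_m\|_{\rm op}-\nu)_+^4$. Integrating the tail, the conditional expectation of $\rho_m^4$ on $G$ is at most $288\sigma^4n^2\le\nu^4$. Off $G$ it is at most $N^2\nu^4$, by (A.1). Hence $\mathbb E\rho_m^4\le2\nu^4\le\lambda^4$. ∎

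### C.3 Proof of Corollary 3

Put $x=K/r\ge1$. If $n\ge prx^{1/\gamma}$, then $\ell\le\log(e+x)$ and

$$\Lambda\le1+\frac{\log(e+x)}{\log\big(e+x^{1/\gamma}/\log(e+x)\big)}.$$

The right side is continuous on $[1,\infty)$ and tends to $1+\gamma$, so it is bounded in terms of $\gamma$.

Under (B) with $\sigma\ge1/\gamma$, we have $n\ge r/\gamma^2$ and thus $\Lambda\le2\log(e+\gamma^3x)$. All three upper bounds now follow from Theorem 1 and the trivial bound $4NK$.

Under (B), Theorem 2(a) gives $\mathcal R\ge c\sigma^2rK^2\log(eK/r)/(\gamma n)$. Under (P), Theorem 2(c) applies. Under both conditions its bound is at least $crK^2/(\gamma n)$, since $n\ge r$. These are the required lower bounds. ∎

## Appendix D. Technical Lemmas

**(T1) Matrix analysis** (Bhatia 1997). For matrices of equal size, Mirsky's inequality is $\sum_k(s_k(A)-s_k(B))^2\le\|A-B\|_F^2$. Weyl's inequality is $s_{k+l-1}(A+B)\le s_k(A)+s_l(B)$. If $f$ is continuously differentiable, then $S\mapsto\operatorname{tr}f(S)$ has gradient $f'(S)$ on symmetric matrices. This map is strictly convex if $f$ is.

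**(T2) Subadditivity of matrix cumulants** (Tropp 2012, Lemma 3.4). For independent random symmetric matrices $S_t$ with finite exponential moments,

$$\mathbb E\operatorname{tr}\exp\Big(\sum_tS_t\Big)\le\operatorname{tr}\exp\Big(\sum_t\log\mathbb Ee^{S_t}\Big).$$

The trace exponential is monotone in the semidefinite order.

**(T3) Gaussian matrices** (Bandeira and van Handel 2016, Theorem 3.1). Let $Z\in\mathbb R^{N\times K}$, with $N\le K$, have independent $\mathcal N(0,b_{ij}^2)$ entries. Let $b_*=\max_{ij}|b_{ij}|$, and let $b_1,b_2$ be the largest Euclidean row and column norms of $(b_{ij})$. Then

$$\mathbb E\|Z\|_{\rm op}\le C\big(b_1+b_2+b_*\sqrt{\log N}\big).$$

By Gaussian concentration, $\mathbb P\{\|Z\|_{\rm op}>\mathbb E\|Z\|_{\rm op}+x\}\le e^{-x^2/(2b_*^2)}$ for $x\ge0$.

**(T4) Discrepancy** (Spencer 1985). If $k\le K$ and $w_1,\dots,w_k\in[-1,1]^K$, there are signs $\xi_l$ with $\|\sum_l\xi_lw_l\|_\infty\le C\sqrt{k\log(2K/k)}$.

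**(T5) Testing bounds** (see Tsybakov 2009, Chapter 2).

*Fano.* Suppose that $|\mathcal W|\ge16$ and $\mathrm{KL}(P_\omega\|P_0)\le\frac14\log|\mathcal W|$ for all $\omega\in\mathcal W$. Then every test among the $P_\omega$ has average error probability at least $1/2$.

*Assouad.* For $\xi\in\{\pm1\}^d$, let $\Theta_\xi$ equal $a\xi_l$ on the $l$th of $d$ disjoint cells, each with $m$ entries. Suppose that the data laws of any two sign vectors differing in one coordinate are within $1/2$ in total variation. Then every estimator has maximal squared Frobenius risk at least $dma^2/2$.
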